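# The Price of a Fixed Codebook: Lower Bounds for Deterministic Optimization from Greedy Hyper-Sphere Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy hyper-sphere quantization (HSQ) lets a memoryless device report a gradient by the index of the best-aligned codeword and one inner product. We ask how many such messages a deterministic coordinator needs to halve the optimality gap of a smooth strongly convex function with condition number $\kappa$ in dimension $d$. With full gradients, $O(d\log\kappa)$ queries suffice. We prove that no choice of one codebook per dimension gives a bound polynomial in $d$ and $\log\kappa$, even when gradients, codeword selection and inner products are exact. For an orthonormal codebook and every $\varepsilon>0$, $\Omega_\varepsilon(\kappa^{1/4-\varepsilon})$ messages are necessary already in dimension $O_\varepsilon(\log\kappa)$, so the cost can be exponential in $d$. For every fixed finite codebook in a fixed dimension $d\ge2$, $(\log\kappa)^{d-1-o(1)}$ messages are necessary as $\kappa\to\infty$, and the codebook of sign vectors attains this exponent. In contrast, $O(d^2\log\kappa)$ exact messages suffice when $d$ codebooks are used in rotation.

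## 1. Introduction

Training a model amounts to minimizing a loss $f$ over $\mathbb R^d$. In federated learning, a coordinator chooses the model $x$ and user devices return compressed gradients. Dai et al. (2019) proposed HSQ for this purpose. In its greedy version, a device with gradient $g$ selects
$$c(g)\in\arg\max_{c\in\mathbf C}|\langle g,c\rangle| \tag{1}$$
from a shared codebook $\mathbf C$. It sends the index of $c(g)$ and the *pseudo-norm* $\langle g,c(g)\rangle$. The device keeps no error feedback, because it may not be contacted again soon.

Dai et al. measure a codebook by the angle between $g$ and $c(g)$. This angle controls the progress of one descent step, but it does not say what a coordinator can learn from many steps. The coordinator knows the codebook. It can move $x$ until several codewords tie, read their inner products exactly, and combine the results. It might thus undo the compression at a modest cost. This leads to two questions. *How much optimization power is lost in a greedy message? Can a larger or better codebook restore it?*

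We show that the loss can be exponential in the dimension, and that no fixed codebook removes it. Table 1 summarizes the results.

**Table 1.** Messages needed to halve the optimality gap. Lower bounds are for deterministic coordinators. In the rows marked †, the codebook and $d\ge2$ are fixed and $\kappa\to\infty$.

| Message | Cost | Source |
|---|---|---|
| Full gradient | $O(d\log\kappa)$ | classical |
| Greedy, orthonormal codebook | $O(d\kappa)$ | classical |
| Greedy, orthonormal codebook | $\Omega_\varepsilon(\min\{\kappa^{1/4-\varepsilon},2^{\Omega_\varepsilon(d)}\})$ | Theorem 1 |
| Greedy, any codebook † | $\Omega((\log\kappa/\log\log\kappa)^{d-1})$ | Theorem 2 |
| Greedy, sign codebook † | $O(\log^{d-1}\kappa\cdot\log\log\kappa)$ | Theorem 3 |
| Greedy, $d$ codebooks in rotation | $O(d^2\log\kappa)$ | Proposition 1 |

The difficulty comes from masking. Directions of high curvature win the selection (1) until they are almost optimized, and meanwhile hide the directions of low curvature. In our constructions, a move in a hidden direction changes the problem in the masking directions, which must then be solved again. Nesting this effect multiplies the costs.

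**Contributions** First, we prove a lower bound polynomial in $\kappa$ for orthonormal and other incoherent codebooks in very low dimension. Second, we determine the best exponent of $\log\kappa$ over all codebooks in a fixed dimension: it is $d-1$. Third, we separate one codebook from several codebooks used in turn. The lower bounds allow arbitrary queries, memory and computation, but require the coordinator to be deterministic.

**Notations** $\|\cdot\|$ is the Euclidean or operator norm. We write $x_{\le j}$ and $x_{>j}$ for the first $j$ and the remaining coordinates of $x$, and $f^\star=\min f$. The letter $A$ denotes a constant that may change between occurrences.

## 2. Related Work

**Gradient Compression** QSGD (Alistarh et al., 2017) and vqSGD (Gandikota et al., 2019) trade bits for variance. Biased methods such as SignSGD (Bernstein et al., 2018) can fail without error feedback (Karimireddy et al., 2019; Beznosikov et al., 2023). Those counterexamples concern particular update rules. Tsitsiklis and Luo (1987) and Basu et al. (2023) study optimization from few bits when the encoding can be adapted during the run. Here the encoding is fixed.

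**Greedy Coordinate Descent** For an orthonormal codebook, (1) is the Gauss–Southwell rule (Nutini et al., 2015). Accelerated variants (Locatello et al., 2018; Lu et al., 2018) use gradient information beyond the selected coordinate. We study what is possible from that coordinate alone.

**Relative Gradient Errors** A greedy message is a gradient with bounded relative error. Gannot (2022) and Vasin et al. (2025) give convergence rates in that model, and Vasin and Gasnikov (2026) give lower bounds. There the adversary chooses the errors. Our adversary chooses only the function, so lower bounds in that model do not imply ours.

**Lower-Bound Techniques** We use the resisting oracle of Nemirovski and Yudin (1983). The idea of forcing a subproblem to be solved repeatedly goes back to Klee and Minty (1972). Related ideas appear in query bounds for Brouwer and Tarski fixed points (Hirsch et al., 1989; Etessami et al., 2020). Our task is to realize this idea inside a convex function while exact real numbers are being revealed.

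## 3. Optimization from Greedy Messages

### 3.1 The Model

A codebook is a finite set of unit vectors that spans $\mathbb R^d$. Let $\mathcal F_\kappa$, for $\kappa\ge2$, be the class of $1/\kappa$-strongly convex functions on $\mathbb R^d$ with $1$-Lipschitz gradient. A query $x$ returns the greedy message of $g=\nabla f(x)$, with an exact pseudo-norm. Ties go to the lowest index.

**Definition 1 (Message complexity).** $N(\mathbf C,\kappa)$ is the least $T$ for which some deterministic coordinator, on every $f\in\mathcal F_\kappa$, makes at most $T$ queries and outputs $\hat x$ with
$$f(\hat x)-f^\star\le\tfrac12\,(f(0)-f^\star).$$

This model has no sampling noise and no heterogeneity between devices. If HSQ splits the gradient into segments, our lower bounds apply with $d$ equal to the segment length: place the hard function on one segment and $\frac12\|x\|^2$ on the others.

Let $\beta=\min_{\|g\|=1}\max_{c}|\langle g,c\rangle|$. The step $x-\langle g,c(g)\rangle c(g)$ lowers $f$ by at least $\beta^2(f(x)-f^\star)/\kappa$. Hence $N(\mathbf C,\kappa)=O(\kappa/\beta^2)$.

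### 3.2 Typical Configurations

The theorems of Section 4 have the following consequences.

**Orthonormal Codebooks** This is the extreme compression setting of Dai et al. There is a condition number $\kappa=2^{O(d)}$ at which $2^{\Omega(d)}$ messages are necessary, whereas $O(d^2)$ full gradients suffice.

**Random Codebooks** For $m\ge d$ independent uniform codewords, all pairwise inner products are at most $\sqrt{6\ln m/d}$ in absolute value with probability at least $1-1/m$. The bound $\Omega_\varepsilon(\kappa^{1/4-\varepsilon})$ then holds whenever $d\ge A_\varepsilon\log m\log^2\kappa$.

**Large Codebooks** Theorem 2 applies however finely the codewords cover the sphere. No family of codebooks admits a bound $A(\mathbf C)\log^p\kappa$ with $p$ independent of $d$.

### 3.3 Changing the Codebook

**Proposition 1.** Draw $d$ independent uniformly random orthonormal codebooks once, and use them in rotation. Almost surely, a deterministic coordinator halves the gap of every $f\in\mathcal F_\kappa$ with $O(d^2\log\kappa)$ exact messages.

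With high probability, the union of these codebooks has pairwise inner products $O(\sqrt{\log d/d})$. Theorem 1 therefore applies to it. Letting the device choose the best codeword of the union makes each message at least as accurate, yet makes optimization superpolynomially harder.

## 4. Complexity Analysis

Both lower bounds start from a quadratic and add localized *bumps* as queries arrive. Earlier messages are always preserved, so the whole run is valid for the final function. We work in rescaled coordinates in which this function, $\Phi$, is well conditioned. Multiplying it by a constant fixed in advance gives the normalization of $\mathcal F_\kappa$. Proofs are in the supplementary material.

Throughout, $\psi$ is a smooth radial function with values in $[0,1]$, equal to $1$ on $\|p\|\le\frac14$ and to $0$ on $\|p\|\ge\frac12$. Its first three derivatives are bounded independently of the dimension. Each construction ends with a bump $b_*$ chosen after the output is known.

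**Lemma 1 (Final bump).** Let $\Phi(p)=\frac12\|p\|^2+b_*(p)+\Psi(p)$ with $|\Psi|\le E$ and $b_*(0)=0$. Suppose that $\min_p(\frac12\|p\|^2+b_*(p))<-4E$. Then no point $\hat p$ with $b_*(\hat p)\ge0$ halves the gap of $\Phi$.

Indeed, $2\Phi(\hat p)-\Phi(0)-\min\Phi>-2E-E+3E=0$.

### 4.1 Analysis for Incoherent Codebooks

Let $\nu=\max_{c\ne c'}|\langle c,c'\rangle|$ be the coherence of $\mathbf C$, and put
$$k=\min\{d-1,\lfloor1/(4\nu)\rfloor\},$$
with $k=d-1$ if $\nu=0$. Fix a small absolute constant $\delta\le\frac14$, then a large integer $M$, and an integer $J\ge1$ with $M^4J\le k$. Set
$$n=M^4,\quad B_j=M^{2j},\quad R_j=B_{j+1}=\sqrt n\,B_j,\quad \rho_j=4MR_j,\quad Z=8\rho_J,$$
$$W_j=\Big(\frac{\delta}{12M^2}\Big)^j\quad(j\le J),\qquad W_{J+1}=\frac{\delta W_JB_J}{8Z}.$$

Choose $nJ$ codewords $c^j_i$, arranged in $J$ *levels* of $n$ each. Write $x=\sum y^j_ic^j_i+w$ with $w$ orthogonal to all of them. Put $u^j=W_jy^j$, $z=W_{J+1}w$ and $f(x)=\Phi(u,z)$. Initially $\Phi=\frac12\|u\|^2+\frac12\|z\|^2$. We write $\partial_{j,i}$ for $\partial/\partial u^j_i$.

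Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, equal to the identity on $[-3,3]$ and constant on $[4,\infty)$. Define clipped coordinates $v$ and the level-$j$ *address* $a_j$ by
$$v^j_i=B_j\chi(u^j_i/B_j),\qquad v^{J+1}=z,\qquad a_j=(2^{j-l}v^l)_{j<l\le J+1}.$$
For $l<j$, the differences between any two points satisfy
$$\|(\Delta v^j,\Delta a_j)\|\le2^{j-l}\|\Delta a_l\|. \tag{2}$$

A level-$j$ bump on coordinate $i$, centered at a query $q$ and with parameter $\lambda\in(B_j,2B_j]$, is
$$\pm\,\delta\,\tau_\lambda(v^j_i)\,\psi\Big(\frac{a_j-a_j(q)}{R_j}\Big),\qquad \tau_\lambda(s)=\int_0^s(\lambda-|r|)_+\,dr. \tag{3}$$
The final bump is $b_*=\pm\delta Zz_1\psi(z/Z)$.

> **Algorithm 1** Resisting oracle for incoherent codebooks
>
> **Input:** a query $q=(u,z)$. For $j=1,\dots,J$:
>
> 1. Add $q$ to a graph $\mathcal G_j$, joining it to all earlier vertices whose address $a_j$ is within $R_j$ of its own. Let $t$ count the level-$j$ bumps centered in its component. A coordinate is *used* if one of these bumps acts on it.
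> 2. The component is *closed* if $t\ge n$ or if it contains a query with $\|z\|>Z$. In that case $q$ *passes* level $j$. Continue with the next level.
> 3. Otherwise $q$ *stops* at level $j$. Put $\lambda=(2-t/n)B_j$ and $g_i=\partial_{j,i}\Phi(q)$. Let $H$ be the set of unused $i$ with $|u^j_i|<\lambda$, and put $h_i=|g_i|+\delta(\lambda-|u^j_i|)$ for $i\in H$.
> 4. If $H\neq\emptyset$ and $\max_{i\in H}h_i\ge\max_i|g_i|$, add the bump (3) on an $i\in H$ that maximizes $h_i$, with the sign of $g_i$ (positive if $g_i=0$). In either case, leave the loop.
>
> **Output:** the greedy message of the current function at $q$.

**Lemma 2 (Regularity).** At all times, including after $b_*$ is added:

(a) $\Phi-\frac12\|\cdot\|^2$ has a $\frac12$-Lipschitz gradient.

(b) $|\partial_{j,i}\Phi-u^j_i|\le B_j/4$, and the difference is zero if $|u^j_i|\ge4B_j$.

(c) $\|\nabla_z\Phi-z\|\le Z$.

(d) The sum of the bumps (3) is at most $4\delta R_J^2$ in absolute value.

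**Lemma 3 (Consistency).** Algorithm 1 never changes an earlier message. Adding $b_*$ does not change the message of any query that stopped.

**Lemma 4 (Separation).** For $j\ge5$, the centers $q,q'$ of two distinct level-$j$ bumps satisfy $\|a_{j-4}(q)-a_{j-4}(q')\|>2\rho_{j-4}$.

**Lemma 5 (Counting).** If a query with $\|z\|\le Z/2$ passes level $J$, then at least $M^{J-4}$ queries were made.

The coordinator can pass a level in two ways. It can trigger $n$ bumps nearby, or it can approach in short steps from a component that is already closed. Either way, it must pass lower levels at many well-separated addresses. This gives our first main result.

**Theorem 1 (Incoherent codebooks).** For every $\varepsilon>0$ there is $\gamma_\varepsilon>0$ such that, for every codebook and every $\kappa\ge2$,
$$N(\mathbf C,\kappa)\ge\gamma_\varepsilon\min\{\kappa^{1/4-\varepsilon},\,2^{\gamma_\varepsilon k}\},\qquad k=\min\{d-1,\lfloor1/(4\nu)\rfloor\}.$$

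In high dimension, the classical $\sqrt\kappa$ bound for full gradients is larger. The content of Theorem 1 lies in low dimension, where cutting-plane methods remove every power of $\kappa$ if full gradients are available.

### 4.2 Analysis for Arbitrary Codebooks

For a general codebook, the selected codeword has a component along the hidden directions. A new bump would therefore change earlier pseudo-norms. We cancel this change exactly by a small shear. Call $c\in\pm\mathbf C$ a *maximizer* for $g$ if it maximizes $\langle g,c\rangle$.

**Lemma 6 (Generic coordinates).** There are orthonormal coordinates and $\eta\in(0,1)$ with the following property. For $1\le k<d$ and nonzero $w$ with $w_{>k}=0$, there is a matrix $S$ with $\|S\|\le1/\eta$ such that
$$c_{>k}=Sc_{\le k}$$
whenever $c$ is a maximizer for some $g$ with $\|g-w\|\le\eta\|w\|$.

We use these coordinates and choose new parameters. Let $M\ge2$ be an integer, $T=M^{d-1}$ and $K=K_0T^4$, where $K_0$ is large in terms of $\mathbf C$. Put
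$$\theta_1=1,\quad R_j=K^{2M}\theta_j,\quad \rho_j=KR_j,\quad\theta_{j+1}=K\rho_j,\quad Z=\theta_d,$$
$$W_1=1,\qquad W_{j+1}=W_j^2/Z^2.$$
Let $u_j=W_jx_j$ and $f(x)=\Phi(u)$, initially with $\Phi=\frac12\|u\|^2$. A level-$j$ bump with center $q$ and radius $\rho\in[1,Z]$ is
$$b(u)=\pm\frac{\rho}{K}(u_j-q_j)\,\psi\Big(\frac{u_{\ge j}-q_{\ge j}}{\rho}\Big). \tag{4}$$
Define $G_j(u)=u_j+\sum_b\partial_jb(u)$, summed over the level-$j$ bumps created so far. We consider runs with fewer than $T$ queries.

> **Algorithm 2** Resisting oracle for arbitrary codebooks
>
> **Input:** a query $q$. For $j=1,\dots,d-1$:
>
> 1. The query *reaches* level $j$. Let $\rho(q)$ be the smaller of $R_j$ and its distance, in the coordinates $u_{\ge j}$, to the earlier queries that reached level $j$.
> 2. If $\rho(q)>K\theta_j$ and $\|q_{\ge j}\|\le2Z$, create the bump (4) with radius $\rho(q)$ and the sign of $G_j(q)$ (positive if $G_j(q)=0$). Add its corrected version $\tilde b$ from Lemma 7 to $\Phi$.
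> 3. If now $|G_j(q)|>\theta_j$, the query *stops* at level $j$ and the loop ends. Otherwise it *passes*.
>
> **Output:** the greedy message of the current function at $q$.

A query that creates a bump stops, so each query creates at most one.

**Lemma 7 (Exact correction).** Let $b$ be a bump (4) with $1\le j\le d$ and $\|q_{\ge j}\|\le2Z$. Suppose that every earlier query $u$ with $\|u_{\ge j}-q_{\ge j}\|<\rho$ stopped below level $j$. Then there is a smooth $\tilde b$ whose addition preserves all earlier messages, such that $\tilde b-b$ and its first two derivatives are bounded by $1/K$.

The hypothesis holds in step 2 by the definition of $\rho(q)$.

**Lemma 8 (Counting).** In a run with fewer than $T$ queries, no query with $|q_d|\le Z$ passes level $d-1$.

**Theorem 2 (Every codebook).** For every $d\ge2$ and every codebook $\mathbf C$ in $\mathbb R^d$, there is $\gamma_{\mathbf C}>0$ such that, for all sufficiently large $\kappa$,
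$$N(\mathbf C,\kappa)\ge\gamma_{\mathbf C}\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^{d-1}.$$

This statement is asymptotic: our construction needs $\log\kappa$ to be at least exponential in $d$. Standard nested bisection shows that the exponent is optimal.

**Theorem 3 (Sign codebook).** For fixed $d\ge2$ and $\mathbf C=\{\pm1\}^d/\sqrt d$, we have $N(\mathbf C,\kappa)=O(\log^{d-1}\kappa\cdot\log\log\kappa)$ as $\kappa\to\infty$. Together with Theorem 2, this gives
$$\min_{\mathbf C}\ \liminf_{\kappa\to\infty}\frac{\log N(\mathbf C,\kappa)}{\log\log\kappa}=d-1.$$

## 5. Conclusions

A deterministic coordinator cannot, in general, undo greedy quantization with a fixed codebook at polynomial cost. For orthonormal codebooks the loss can be exponential in the dimension, and no codebook improves on the exponent of $\log\kappa$ attained by coordinate signs. Changing the codebook between messages removes the obstruction.

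We have not treated randomized coordinators. We also leave open the exact exponent of $\kappa$ for orthonormal codebooks, including whether $\mathrm{poly}(d)\sqrt\kappa$ messages suffice.

## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

Basu, A., Jiang, H., Kerger, P., and Molinaro, M. Information complexity of mixed-integer convex optimization. *IPCO*, 2023.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

Beznosikov, A., Horváth, S., Richtárik, P., and Safaryan, M. On biased compression for distributed learning. *JMLR*, 2023.

Bubeck, S. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

Dai, X., Yan, X., Zhou, K., Yang, H., Ng, K. K. W., Cheng, J., and Fan, Y. Hyper-sphere quantization: Communication-efficient SGD for federated learning. arXiv:1911.04655, 2019.

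Etessami, K., Papadimitriou, C., Rubinstein, A., and Yannakakis, M. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.

Gandikota, V., Kane, D., Maity, R. K., and Mazumdar, A. vqSGD: Vector quantized stochastic gradient descent. arXiv:1911.07971, 2019.

Gannot, O. A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*, 2022.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

Karimireddy, S. P., Rebjock, Q., Stich, S., and Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

Klee, V. and Minty, G. J. How good is the simplex algorithm? *Inequalities III*, 1972.

Locatello, F., et al. On matching pursuit and coordinate descent. *ICML*, 2018.

Lu, H., Freund, R., and Mirrokni, V. Accelerating greedy coordinate descent methods. *ICML*, 2018.

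Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., and Koepke, H. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

Vasin, A., et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

Vasin, A. and Gasnikov, A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

# Supplementary Material

## A. Proofs for Incoherent Codebooks

In this section $A$ is an absolute constant.

**Proof of Lemma 2.** Two bumps on the same coordinate of level $j$ have centers whose addresses are more than $R_j$ apart. Otherwise the coordinate would already have been used when the second was added. Their supports are therefore disjoint.

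Let $\Psi_j(v^j,a_j)$ be the sum of the level-$j$ bumps. It is $C^1$ and piecewise smooth, so it suffices to bound second derivatives where they exist. We have $|\tau_\lambda|\le2B_j^2$, $|\tau'_\lambda|\le2B_j$, $|\tau''_\lambda|\le1$ and $nB_j^2=R_j^2$. Hence
$$|\Psi_j|\le2\delta R_j^2,\quad \Big|\frac{\partial\Psi_j}{\partial v^j_i}\Big|\le2\delta B_j,\quad\|\nabla_{a_j}\Psi_j\|\le A\delta R_j,\quad\|\nabla^2\Psi_j\|\le A\delta. \tag{5}$$
For the last estimate, the three blocks of the Hessian have norms at most $\delta$, $A\delta\sqrt nB_j/R_j$ and $A\delta nB_j^2/R_j^2$.

Regard $\Psi=\sum_j\Psi_j$ as a function of $v$. Summing (5) and using $R_{j-1}=B_j$ gives
$$|\partial\Psi/\partial v^j_i|\le A\delta B_j,\qquad \|\nabla_z\Psi\|\le A\delta R_J,$$
$$|\nabla^2\Psi[\xi,\xi]|\le A\delta\sum_j\sum_{l\ge j}4^{j-l}\|\xi^l\|^2\le A\delta\|\xi\|^2.$$
Passing from $v$ to $(u,z)$ multiplies derivatives by factors $\chi'\in[0,1]$. It also adds a diagonal Hessian term with entries at most $|\partial\Psi/\partial v^j_i|\,|\chi''|/B_j\le A\delta$. Finally, $b_*$ has gradient at most $A\delta Z$ and Hessian at most $A\delta$. All four claims follow for small $\delta$. ∎

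**Proof of Lemma 3.** If a level-$j$ bump contains an earlier vertex $q$ of $\mathcal G_j$ in its support, then its center is adjacent to $q$. Components only grow, and closed components stay closed. So no later bump of a level passed by $q$ contains $q$ in its support. This settles the queries that passed all levels.

Suppose that $q$ stopped at level $j$. Then $\|z(q)\|\le Z$. Later bumps at $q$ have level at least $j$, so the partial derivatives of lower levels never change.

*Level $j$.* The derivative $g_i$ can change only through a level-$j$ bump on coordinate $i$. There is no such later bump at $q$ if $i$ is used. Otherwise there is at most one, because it makes $i$ used. Its parameter satisfies $\lambda'\le\lambda$, strictly if a bump was added at $q$. It changes $g_i$ by at most $\delta(\lambda'-|u^j_i|)_+$. Thus coordinates outside $H$ never change.

If no bump was added at $q$, the coordinates in $H$ stay strictly below $\max_i|g_i|$ in absolute value. If a bump was added on $i$, then $|\partial_{j,i}\Phi(q)|=h_i$ from then on, and every other $i'\in H$ stays strictly below $h_{i'}\le h_i$. In both cases, the largest level-$j$ derivatives keep their indices and values.

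Their absolute value is at least $\delta B_j/2$. To see this, take an unused $i$, which exists because $t<n$. If $|u^j_i|\le B_j/2$, then $h_i\ge\delta B_j/2$. Otherwise $|g_i|\ge B_j/4$ by Lemma 2(b).

*Higher levels.* We have $\langle\nabla f,c^l_i\rangle=W_l\partial_{l,i}\Phi$. For $l>j$, Lemma 2(b) shows that this number either never changes or always has absolute value at most
$$5W_lB_l<\delta W_jB_j/2.$$
So the winners among the $nJ$ chosen codewords keep their inner products, whose absolute value is some $P\ge\delta W_jB_j/2$.

*Other codewords.* The Gram matrix of the chosen codewords differs from the identity by at most $k\nu\le\frac14$ in the $\ell_1$ operator norm. Any other codeword therefore has the form $c=\sum\alpha^l_ic^l_i+c^\perp$ with $\|\alpha\|_1\le\frac13$ and $\|c^\perp\|\le1$. By Lemma 2(c),
$$|\langle\nabla f,c\rangle|\le P/3+2ZW_{J+1}\le5P/6.$$
It never wins. Since $b_*$ depends only on $z$, the same argument covers its addition. ∎

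**Proof of Lemma 4.** Let $q$ come first, with coordinate $i$ and parameter $\lambda$, and let $q'$ have coordinate $i'$ and parameter $\lambda'$. Suppose that their distance in $a_{j-4}$ is at most $r=2\rho_{j-4}=8MB_{j-3}$.

By (2), the vectors $(v^l,a_l)$ at the two queries differ by at most $16r$ for $j-3\le l\le j$. For large $M$,
$$16r<B_j/n=M^2B_{j-3}.$$
So the queries are adjacent in $\mathcal G_j$, which gives $i'\ne i$ and $\lambda'\le\lambda-B_j/n$.

At both queries, coordinates $i$ and $i'$ lie in the range where $v^j=u^j$. Coordinate $i'$ was unused at $q$, and $|u^j_{i'}(q)|<\lambda'+16r<\lambda$. It therefore belonged to $H$ at $q$.

Let $D_i$ and $D_{i'}$ be the absolute values of the two partial derivatives just before the bump at $q'$ is added. By the proof of Lemma 3, and because $i'$ is still unused, neither has changed at $q$ since $q$ was answered. The choices in step 4 give
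$$D_i(q)\ge D_{i'}(q)+\delta(\lambda-|u^j_{i'}(q)|),$$
$$D_{i'}(q')+\delta(\lambda'-|u^j_{i'}(q')|)\ge D_i(q').$$

Each of $D_i$ and $D_{i'}$ differs between $q$ and $q'$ by at most $Ar$. For the quadratic term this is immediate. For the bumps of levels $j-3,\dots,j$ it follows from the Hessian bound in (5). Lower levels contribute at most $A\delta R_{j-4}\le Ar$ by the gradient bound in (5).

Adding the two inequalities gives $\delta M^2B_{j-3}\le\delta(\lambda-\lambda')\le AMB_{j-3}$. This is false for large $M$. ∎

**Proof of Lemma 5.** Put $Z_j=Z-\sum_{l=1}^j2^{J+1-l}\rho_l$, so that $Z_J\ge Z/2$. We prove the following by induction on $j$.

*If $q$ passes level $j$ and $\|z(q)\|\le Z_j$, then at least $M^{j-4}$ queries have address $a_j$ at distance less than $\rho_j$ from $a_j(q)$.*

For $j\le4$, count $q$ itself. Let $j\ge5$, and consider the closed component of $q$ in $\mathcal G_j$. Its vertices passed all lower levels. Those within address distance $\rho_j/2$ of $q$ have $\|z\|\le Z_{j-1}$.

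Suppose that some vertex is at distance at least $\rho_j/2=2MR_j$. A path to it has steps of length at most $R_j$. For each $s=0,\dots,M-1$, the path therefore contains a vertex whose distance from $q$ lies in $[2sR_j,(2s+1)R_j]$. By (2), these $M$ vertices are at least $R_j/2\ge2\rho_{j-1}$ apart in $a_{j-1}$. The induction hypothesis gives $M$ disjoint sets of $M^{j-5}$ queries.

Otherwise the whole component lies within distance $\rho_j/2$, and it has no vertex with $\|z\|>Z$. It then contains $n=M^4$ bump centers. Lemma 4 and the hypothesis at level $j-4$ give $M^4$ disjoint sets of at least $M^{j-8}$ queries.

In both cases, (2) places all counted queries at distance less than $\rho_j$ from $a_j(q)$. ∎

**Proof of Theorem 1.** Run Algorithm 1 against a coordinator that makes fewer than $M^{J-4}$ queries. By Lemma 5, every query in the support of $b_*$ stopped. By Lemma 3, we may add $b_*$ with either sign without changing the run. Choose the sign that makes it nonnegative at the output.

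The minimum of $\frac12\|\cdot\|^2+b_*$ is at most $-\delta^2Z^2/2=-512\delta^2M^2R_J^2$. For large $M$, Lemma 1 with $E=4\delta R_J^2$ shows that the coordinator fails.

The Gram matrix of the chosen codewords has its eigenvalues in $[\frac34,\frac54]$. With Lemma 2(a), the condition number of $f$ is at most
$$5(W_1/W_{J+1})^2\le5(12M^2/\delta)^{2J+2}.$$
Fix $M$ so large that $\log M/(2\log(12M^2/\delta))\ge\frac14-\varepsilon$. Take the largest $J$ for which this bound is at most $\kappa$ and $M^4J\le k$. Then $N(\mathbf C,\kappa)\ge M^{J-4}$ gives the claim. If no such $J\ge1$ exists, the claim follows from $N(\mathbf C,\kappa)\ge1$ by decreasing $\gamma_\varepsilon$. ∎

## B. Proofs for Arbitrary Codebooks

In this section $A$ may depend on $\mathbf C$, but not on $M$ or $K_0$.

**Proof of Lemma 6.** Let $D$ consist of $\pm\mathbf C$ and all differences of its elements. For almost every orthonormal basis, and for every $r$, any $r$ independent vectors of $D$ remain independent when restricted to the first $r$ coordinates. Fix such a basis.

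Let $w\ne0$ satisfy $w_{>k}=0$. If $w$ had $k+1$ independent maximizers, their differences would give $k$ independent vectors of $D$ orthogonal to $w$. This would force $w=0$. So the maximizers span a space of dimension at most $k$, on which $c\mapsto c_{\le k}$ is injective. Hence they satisfy $c_{>k}=Sc_{\le k}$ for some $S$.

Every $g$ in a neighborhood of $w$ has its maximizers among those of $w$. Cover the unit sphere of $\{w_{>k}=0\}$ by finitely many such neighborhoods. By compactness, for small $\eta$ every ball of radius $\eta$ centered on this sphere lies in one of them. Decrease $\eta$ so that $1/\eta$ bounds the finitely many matrices $S$, and rescale. ∎

**Proof of Lemma 7.** We argue by induction on the number of bumps, which is at most $T$ including the final one. The $s$-th derivative of (4) is at most $A\rho^{2-s}/K$ for $0\le s\le3$. Together with the bounds on earlier corrections, this gives
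$$\|\nabla^2\Phi-I\|\le\tfrac12,\qquad\|\nabla\Phi(u)-u\|\le Z,\qquad|\partial_l\Phi-G_l|\le\theta_l/2. \tag{6}$$
For the last bound, lower-level bumps contribute at most $ATR_{l-1}/K$, corrections contribute at most $T/K$, and higher-level bumps do not depend on $u_l$.

Later level-$l$ bumps vanish near every query that reached level $l$. A query that stopped at level $l$ therefore keeps $|\partial_l\Phi|\ge\theta_l/2\ge\frac12$.

Let $X$ be the set of earlier queries with $\|u_{\ge j}-q_{\ge j}\|<\rho$. If $j=1$, then $X$ is empty and we take $\tilde b=b$. Otherwise put $k=j-1$, and let $w(u)$ be the current gradient $\nabla f$ with its last $d-k$ coordinates set to zero. The map $w$ is $2$-Lipschitz in $u$, and $\|w\|\ge W_k/2$ on $X$.

*Construction.* Put $r=\eta W_k/(6T)$. Join points of $X$ at distance at most $r$, and let $X_i$ be the resulting components. Choose $p^i\in X_i$, and let $S_i$ be the matrix of Lemma 6 for $w(p^i)$. Define
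$$\zeta_i(u)=1-\prod_{p\in X_i}\Big(1-\psi\Big(\frac{u-p}{r}\Big)\Big).$$
These functions have disjoint supports, and $\zeta_i=1$ near $X_i$. Their $s$-th derivatives are at most $A(T/r)^s$ for $s\le2$, and $\|u-p^i\|\le Tr$ on the support of $\zeta_i$.

With $W=\mathrm{diag}(W_1,\dots,W_d)$ and its diagonal blocks $W_{\le k},W_{>k}$, put
$$\hat S_i=W_{>k}S_iW_{\le k}^{-1},\qquad \Xi(u)=\sum_i\zeta_i(u)\,\hat S_i(u-p^i)_{\le k},\qquad\tilde b(u)=b\big(u_{>k}-\Xi(u)\big).$$
Here $b$ is regarded as a function of $u_{>k}$.

*Size.* Since $\|\hat S_i\|\le W_k/(\eta Z^2)$, we have
$$\|\Xi\|+\|D\Xi\|\le AT^2W_k/Z^2,\qquad\|D^2\Xi\|\le AT^4/Z^2.$$
The first three derivatives of $b$ are at most $AZ$. By the chain rule, $\tilde b-b$ and its first two derivatives are at most $AT^4/Z$. This is at most $1/K$ because $Z\ge K^2$.

*Messages.* Since $\|\Xi\|<\rho/4$, the function $\tilde b$ vanishes near every earlier query outside $X$.

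Now let $u\in X_i$. Then $\|u_{>k}\|\le3Z$. By (6), the last $d-k$ coordinates of $\nabla f$ have norm at most $4ZW_{k+1}$, both before and after the addition. The first $k$ coordinates change by at most $AT^2W_k/Z$. So the old and the new gradient both lie within
$$2Tr+AT^2W_k/Z\le\eta W_k/2\le\eta\|w(p^i)\|$$
of $w(p^i)$. By Lemma 6, all maximizers for either gradient satisfy $c_{>k}=S_ic_{\le k}$.

Moving $x$ along such a codeword moves $u$ along $Wc$. The derivative of $u_{>k}-\Xi(u)$ in that direction is $W_{>k}(c_{>k}-S_ic_{\le k})=0$. The two gradients thus have the same inner product with every such codeword. Their maximizers and maximal values coincide, and so do their messages. ∎

**Proof of Lemma 8.** Put $\rho_0=1/K$, and say that every query passes level $0$. We prove the following by induction on $j$.

*If $q$ passes level $j$ and $\|q_{>j}\|\le2Z-\sum_{l=1}^j\rho_l$, then at least $M^j$ queries $q'$ satisfy $\|q'_{>j}-q_{>j}\|<\rho_j$.*

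The case $j=0$ is trivial. Let $j\ge1$, and measure distances in $u_{\ge j}$. The final function $G_j$ is $2$-Lipschitz. At each query that reached level $j$, it has the value tested in step 3. Put $\Gamma=\max\{|G_j|,\theta_j\}$. Step 2 ensures that every such query $p$ with $\|p_{\ge j}\|\le2Z$ satisfies
$$\Gamma(p)\ge\rho(p)/K. \tag{7}$$

Form a chain starting at $q^0=q$. While $\rho(q^s)<R_j$, let $q^{s+1}$ be a nearest earlier query that reached level $j$. The chain is finite and has steps shorter than $R_j$. Since $q$ passes, $|q_j|\le2R_j$. Chain points within $\rho_j/2$ of $q$ therefore satisfy both (7) and the norm hypothesis at level $j-1$.

We claim that $M$ of these points are pairwise at least $\theta_j$ apart. If the chain leaves the ball of radius $\rho_j/2\ge2MR_j$, choose them at distances in $[2sR_j,(2s+1)R_j]$ from $q$, for $s=0,\dots,M-1$.

Otherwise, (7) gives
$$\Gamma(q^{s+1})\le\Gamma(q^s)+2\rho(q^s)\le3K\,\Gamma(q^s).$$
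The chain starts with $\Gamma=\theta_j$ and ends with $\Gamma\ge R_j/K=K^{2M-1}\theta_j$. For each $i=0,\dots,M-1$, it thus contains a point with $\Gamma\in[K^{2i}\theta_j,3K^{2i+1}\theta_j]$. These values differ by at least $2\theta_j$, which proves the claim.

Since $\theta_j=K\rho_{j-1}$, the induction hypothesis gives $M$ disjoint sets of $M^{j-1}$ queries, all at distance less than $\rho_j$ from $q$. This completes the induction. The lemma is the case $j=d-1$, because $\sum_{l<d}\rho_l\le Z$. ∎

**Proof of Theorem 2.** Run Algorithm 2 against a coordinator that makes fewer than $T$ queries. Let $b_*$ be the level-$d$ bump (4) with center $0$ and radius $Z$, signed to be nonnegative at the output. By Lemmas 8 and 7, its corrected version can be added without changing the run.

All other bumps and all corrections sum to at most $E=R_{d-1}^2$ in absolute value. The minimum of $\frac12\|u\|^2+b_*$ is at most $-Z^2/(2K^2)=-K^2E/2$. By Lemma 1, the coordinator fails.

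By (6), the condition number of $f$ is at most $3W_d^{-2}\le Z^{2^{d+1}}$, where $Z=K^{(2M+2)(d-1)}$. Its logarithm is at most $AM\log M$. For large $\kappa$ we may therefore take $M$ of order $\log\kappa/\log\log\kappa$, and $N(\mathbf C,\kappa)\ge M^{d-1}$. ∎

## C. Proofs of the Upper Bounds

**Proof of Theorem 3.** A message reveals $\|g\|_1$ and signs $s_i\in\{\pm1\}$ with $s_ig_i\ge0$. Query $0$, and stop if the gradient vanishes. Otherwise replace $f(x)$ by $f(Gx)/G^2$ with $G=\|\nabla f(0)\|_1$. Then the minimizer satisfies $\|x^\star\|\le\kappa$, and $\Delta=f(0)-f^\star\ge1/(2d)$.

Let $m_j(x_{>j})\in\mathbb R^d$ minimize $f$ with $x_{>j}$ fixed. The map $m_j$ is $2\kappa$-Lipschitz and sends $x^\star_{>j}$ to $x^\star$. We claim that, for every fixed $a$ and $\|x_{>j}\|\le\kappa^a$, the point $m_j(x_{>j})$ can be found to accuracy $\kappa^{-a}$ with $O(\log^j\kappa)$ messages. This is trivial for $j=0$.

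For the induction step, consider the $1/\kappa$-strongly convex function $F(t)=f(m_{j-1}(t,x_{>j}))$. Its derivative is $\partial_jf(m_{j-1}(t,x_{>j}))$, and its minimizer $t^\star$ is bounded by a polynomial in $\kappa$. Compute $m_{j-1}(t,x_{>j})$ to accuracy $\epsilon$ and query it. The answer $s_j=1$ implies $F'(t)\ge-\epsilon$, and hence $t\ge t^\star-\kappa\epsilon$. Likewise $s_j=-1$ implies $t\le t^\star+\kappa\epsilon$. With $\epsilon$ a sufficiently small fixed power of $1/\kappa$, bisection proves the claim using $O(\log\kappa)$ such tests.

For the last coordinate, use the same test in a binary search over the grid $\{0,\pm\epsilon(4/3)^i:i\ge0\}$, truncated just beyond $\pm\kappa$. This takes $O(\log\log\kappa)$ tests. It ends with two consecutive grid points whose interval is within $\kappa\epsilon$ of $t^\star$. The endpoint $t$ nearer to zero is within $2\kappa\epsilon$ of $\lambda t^\star$ for some $\lambda\in[\frac34,1]$. By convexity, $F(\lambda t^\star)-f^\star\le\Delta/4$.

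Output $m_{d-1}(t)$ to accuracy $\epsilon$. This point is within $5\kappa^2\epsilon$ of $m_{d-1}(\lambda t^\star)$. Since $\sqrt{f-f^\star}$ is $1$-Lipschitz, its gap is at most $\Delta/2$ for a sufficiently small power $\epsilon$ of $1/\kappa$. ∎

**Proof of Proposition 1.** Almost surely, every choice of one codeword from each of the $d$ codebooks is linearly independent. Then $d$ messages at the same point determine the gradient.

We use the center-of-gravity method (Bubeck, 2015, Theorem 2.1). For a convex function with values in $[-B,B]$ on a convex body, the best of its first $t$ queries has gap at most $2B(1-1/e)^{t/d}$. Its queries depend only on gradients.

Apply it to $f-f^\star$ on the ball of radius $\kappa\|\nabla f(0)\|$ about $0$, which contains the minimizer. We may take $B=2\kappa^2\|\nabla f(0)\|^2\le4\kappa^2\Delta$, where $\Delta=f(0)-f^\star$. After $O(d\log\kappa)$ gradients, some query has gap at most $\Delta/(2\kappa)$. Since
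$$\tfrac12\|\nabla f\|^2\le f-f^\star\le\tfrac\kappa2\|\nabla f\|^2,$$
the query with the smallest gradient norm has gap at most $\Delta/2$. ∎
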